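# A short proof of the stability criteria for the multicriteria center location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emelichev, Girlich and Karelkina characterized the Pareto optimal and the lexicographically optimal solutions of a finite multicriteria center location problem that stay optimal under all sufficiently small independent perturbations of the costs. A short self-contained proof of both criteria is given, in their original generality. It rests on an exact local formula for the objective function and on a single type of perturbation.

**Mathematics subject classification:** 90C27, 90C29, 90C31, 90C47.

**Keywords and phrases:** Center location problem, Pareto optimum, lexicographic optimum, stability criterion, max-min function, active indices.

## 1 Introduction

A choice of facility sites is usually judged by several costs at once, which leads to multicriteria combinatorial optimization (see, e.g., the survey [1]). These costs are seldom known exactly, so it matters whether an optimal choice survives small errors in the data. Postoptimal analysis studies questions of this kind (see, e.g., [2, 3]).

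Stability conditions are known for multicriteria problems with bottleneck criteria [4, 5] and with MINMIN criteria [6–8]. The center location problem combines the two operations. For this problem Emelichev, Girlich and Karelkina [9, Theorems 1 and 2] obtained necessary and sufficient conditions for the stability of a Pareto optimum and of a lexicographic optimum. Their proof, the only one known to the present author, uses ten auxiliary properties, four lemmas and two different constructions of a perturbing matrix.

Here both theorems are derived from one identity, formula (3). Near the initial data, the increment of each criterion is exactly a max-min of the perturbations of its active entries. Sufficiency follows because a maximum over a larger set, of minima over smaller sets, cannot be smaller. Necessity follows by substituting a multiple of one 0–1 matrix. The whole proof is contained in Sections 3–5 and uses no external result.

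The two theorems and the binary relation in their statements belong to [9], and the ingredients of the proof are classical. Formula (3) is the piecewise linear case of the active-index rule for directional derivatives of maxima and minima [10, 11]. The 0–1 substitution is the usual test for implication between monotone disjunctive normal forms (see, e.g., [12]). The resulting perturbation is close to that of [9, Lemma 1]. The contribution of this note is to combine these ideas so that the case analysis and the second perturbation are no longer needed.

## 2 Basic definitions and notations

The notation follows [9]. Write $N_m=\{1,\dots,m\}$. There are $m$ possible sites, $n$ clients and $s$ criteria. The entry $a_{ijk}$ of $A\in\mathbb R^{m\times n\times s}$ is the cost of serving client $j$ from site $i$ under criterion $k$. The entries with a fixed $k$ form the *$k$-th layer* $A_k$. Let $T$, $|T|\ge2$, be an arbitrary family of nonempty subsets of $N_m$, called *trajectories*. The vector $f(t,A)=(f_1(t,A),\dots,f_s(t,A))$ is minimized over $t\in T$, where

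$$
f_k(t,A)=\max_{j\in N_n}g_{jk}(t,A),\qquad g_{jk}(t,A)=\min_{i\in t}a_{ijk}.
$$

A trajectory $t$ *dominates* $t^0$ if $f(t,A)\le f(t^0,A)$ componentwise and $f(t,A)\ne f(t^0,A)$. The Pareto set $P^s(A)$ consists of the undominated trajectories. Put

$$
Q^s(t^0,A)=\{t\in T:\ f(t,A)=f(t^0,A)\}.
$$

The lexicographic set $L^s(A)$ consists of those $t^0\in T$ for which, for every $t\in T$, the first nonzero component of $f(t,A)-f(t^0,A)$, if there is one, is positive. Put

$$
L_0^s(A)=T,\qquad L_k^s(A)=\operatorname{Argmin}\{f_k(t,A):\ t\in L^s_{k-1}(A)\},\quad k\in N_s.
$$

A trajectory $t^0\in L^s(A)$ minimizes $f_k$ among the trajectories tied with it in the first $k-1$ criteria. Hence, by induction on $k$,

$$
L_k^s(A)=\{t\in T:\ f_l(t,A)=f_l(t^0,A)\ \text{ for all } l\in N_k\}.\tag{1}
$$

For $\varepsilon>0$, let $\Omega(\varepsilon)$ be the set of matrices $A'=(a'_{ijk})\in\mathbb R^{m\times n\times s}$ with all $|a'_{ijk}|<\varepsilon$. A Pareto optimum $t^0$ is *stable* if, for some $\varepsilon>0$, it belongs to $P^s(A+A')$ for all $A'\in\Omega(\varepsilon)$. Stability of a lexicographic optimum is defined in the same way, with $L^s$ in place of $P^s$.

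The *active* clients and sites are

$$
J_k(t,A)=\{j\in N_n:\ g_{jk}(t,A)=f_k(t,A)\},
$$

$$
N_{jk}(t,A)=\{i\in t:\ a_{ijk}=g_{jk}(t,A)=f_k(t,A)\}.
$$

The set $J_k(t,A)$ is nonempty, and so is $N_{jk}(t,A)$ for $j\in J_k(t,A)$. The relation of [9], with its two parts written together, is

$$
t^0\vdash_{A,k}t\iff \forall j\in J_k(t^0,A)\quad\bigl(j\in J_k(t,A)\ \ \&\ \ N_{jk}(t,A)\subseteq N_{jk}(t^0,A)\bigr).\tag{2}
$$

One writes $t^0\vdash_A t$ if $t^0\vdash_{A,k}t$ for all $k\in N_s$.

## 3 Properties

Fix $\Delta>0$ such that any two unequal entries in the same layer of $A$ differ by at least $2\Delta$.

**Property 1.** *Let $A'\in\Omega(\Delta)$ and $k\in N_s$. Every strict inequality between two of the numbers $a_{ijk}$, $g_{jk}(t,A)$, $f_k(t,A)$, where $i\in N_m$, $j\in N_n$, $t\in T$, remains true when $A$ is replaced by $A+A'$.*

*Proof.* These numbers are entries of $A_k$, so unequal ones differ by at least $2\Delta$. Each changes by less than $\Delta$, since a maximum or minimum changes by no more than the largest change in its arguments. □

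**Property 2.** *For all $A'\in\Omega(\Delta)$, $t\in T$ and $k\in N_s$,*

$$
f_k(t,A+A')=f_k(t,A)+\max_{j\in J_k(t,A)}\ \min_{i\in N_{jk}(t,A)}a'_{ijk}.\tag{3}
$$

*Proof.* By Property 1, an index that does not attain a maximum or minimum in the definition of $f_k(t,A)$ does not attain it after the perturbation either. So in $\max_{j\in N_n}\min_{i\in t}(a_{ijk}+a'_{ijk})$ it suffices to keep $j\in J_k(t,A)$ and $i\in N_{jk}(t,A)$. For all these indices $a_{ijk}=f_k(t,A)$. □

## 4 Lemma

**Lemma.** *Let $t^0,t\in T$, $k\in N_s$ and $f_k(t^0,A)=f_k(t,A)$.*

*(i) If $t^0\vdash_{A,k}t$, then $f_k(t^0,A+A')\le f_k(t,A+A')$ for all $A'\in\Omega(\Delta)$.*

*(ii) Otherwise there are arbitrarily small matrices $A'$, vanishing outside the $k$-th layer, such that $f_k(t^0,A+A')>f_k(t,A+A')$.*

*Proof.* It suffices to compare the max-min terms in (3) for $t^0$ and for $t$.

(i) By (2), passing from $t^0$ to $t$ replaces each minimum by a minimum over a subset, and may add further minima under the maximum. Neither change can decrease the value.

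(ii) Choose $q\in J_k(t^0,A)$ that violates (2), and take any $\alpha\in(0,\Delta)$. Put

$$
a'_{iqk}=\alpha\ \text{ for } i\in N_{qk}(t^0,A),\qquad\text{all other entries of } A' \text{ being } 0.\tag{4}
$$

The max-min term for $t^0$ equals $\alpha$. By the choice of $q$, every $j\in J_k(t,A)$ satisfies either $j\ne q$ or $N_{qk}(t,A)\not\subseteq N_{qk}(t^0,A)$. Thus each minimum for $t$ includes a zero entry, and the max-min term for $t$ equals $0$. □

## 5 Theorems

**Theorem 1** ([9]). *A trajectory $t^0\in P^s(A)$ is stable if and only if*

$$
\forall t\in Q^s(t^0,A)\quad (t^0\vdash_A t).\tag{5}
$$

*Proof.* Necessity. Suppose that $t^0\vdash_{A,k}t$ fails for some $t\in Q^s(t^0,A)$ and $k\in N_s$. The arbitrarily small perturbations of Lemma (ii) make $t$ better than $t^0$ in criterion $k$ and keep the two tied in all other criteria. Then $t$ dominates $t^0$, so $t^0$ is not stable.

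Sufficiency. Let $A'\in\Omega(\Delta)$ and $t\in T$. If $t\in Q^s(t^0,A)$, then (5) and Lemma (i) give $f(t^0,A+A')\le f(t,A+A')$. Otherwise Pareto optimality gives $f_k(t^0,A)<f_k(t,A)$ for some $k$, and this inequality persists by Property 1. In neither case does $t$ dominate $t^0$ at $A+A'$. □

**Theorem 2** ([9]). *A trajectory $t^0\in L^s(A)$ is stable if and only if*

$$
\forall k\in N_s\quad\forall t\in L_k^s(A)\quad(t^0\vdash_{A,k}t).\tag{6}
$$

*Proof.* Necessity. Suppose that $t^0\vdash_{A,k}t$ fails for some $k\in N_s$ and $t\in L_k^s(A)$. By (1), $t$ and $t^0$ are tied in the first $k$ criteria. The arbitrarily small perturbations of Lemma (ii) keep the first $k-1$ ties and break the $k$-th in favor of $t$. So $t^0$ is not stable.

Sufficiency. Let $A'\in\Omega(\Delta)$ and $t\in T$, and let $r\in\{0,\dots,s\}$ be the largest index with $t\in L_r^s(A)$. By (1), (6) and Lemma (i),

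$$
f_k(t^0,A+A')\le f_k(t,A+A'),\qquad 1\le k\le r.
$$

If $r<s$, then also $f_{r+1}(t^0,A)<f_{r+1}(t,A)$, and this inequality persists by Property 1. Hence the first nonzero component of $f(t,A+A')-f(t^0,A+A')$, if there is one, is positive. Thus $t^0\in L^s(A+A')$. □

## 6 Corollaries

The sufficiency proofs work on the whole of $\Omega(\Delta)$. The necessity proofs use only the matrices (4), with any $\alpha\in(0,\Delta)$, and these matrices do not depend on the competitor $t$. This gives a finite test.

**Corollary 1.** *Fix one of the two optimality principles, an optimal trajectory $t^0$ and a number $\alpha\in(0,\Delta)$. The following statements are equivalent:*

*(a) $t^0$ is stable;*

*(b) $t^0$ stays optimal under every perturbation in $\Omega(\Delta)$;*

*(c) $t^0$ stays optimal under each of the at most $ns$ perturbations (4), where $k\in N_s$ and $q\in J_k(t^0,A)$.*

The criteria can also be stated without a binary relation. Let $W_k$ be the set of sites outside $t^0$ that serve some active client of $t^0$ at least as well as $t^0$ does:

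$$
W_k=\{i\in N_m\setminus t^0:\ \exists j\in J_k(t^0,A)\ \ (a_{ijk}\le f_k(t^0,A))\}.
$$

**Corollary 2.** *A Pareto optimum $t^0$ is stable if and only if $t\cap W_k=\emptyset$ for all $k\in N_s$ and $t\in Q^s(t^0,A)$. A lexicographic optimum $t^0$ is stable if and only if $t\cap W_k=\emptyset$ for all $k\in N_s$ and $t\in L_k^s(A)$.*

*Proof.* Let $f_k(t,A)=f_k(t^0,A)=c$. For $j\in J_k(t^0,A)$ put $S_j=\{i\in t: a_{ijk}\le c\}$, which is a nonempty set. The equality $t\cap W_k=\emptyset$ means that every $S_j$ lies in $t^0$. By Theorems 1 and 2, it suffices to show that this is equivalent to $t^0\vdash_{A,k}t$.

If $t^0\vdash_{A,k}t$, then $S_j=N_{jk}(t,A)\subseteq t^0$. Conversely, if $S_j\subseteq t^0$, then $c=g_{jk}(t^0,A)\le a_{ijk}\le c$ for all $i\in S_j$. Hence $j\in J_k(t,A)$ and $N_{jk}(t,A)=S_j\subseteq N_{jk}(t^0,A)$. □

## 7 Example

In this example the same type of perturbation detects a failure of either inclusion required by (2). Take $m=3$, $n=s=2$ and $T=\{t^1,t^2,t^3\}$, where $t^1=\{1\}$, $t^2=\{1,2\}$, $t^3=\{3\}$. Let

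$$
A_1=\begin{pmatrix}1&0\\1&0\\0&1\end{pmatrix},\qquad
A_2=\begin{pmatrix}1&0\\2&0\\2&0\end{pmatrix}.
$$

Then $P^2(A)=L^2(A)=\{t^1,t^2\}$ and $L_1^2(A)=T$. For $A'\in\Omega(1/2)$, formula (3) gives

$$
\begin{aligned}
f(t^1,A+A')&=(1+a'_{111},\ 1+a'_{112}),\\
f(t^2,A+A')&=(1+\min\{a'_{111},a'_{211}\},\ 1+a'_{112}),\\
f(t^3,A+A')&=(1+a'_{321},\ 2+a'_{312}).
\end{aligned}
$$

We have $N_{11}(t^2,A)\not\subseteq N_{11}(t^1,A)$. Raising $a_{111}$ slightly makes $t^2$ dominate $t^1$, so $t^1$ is unstable under both principles.

The trajectory $t^2$ is a stable Pareto optimum, since $t^2\vdash_A t^1$. It is not a stable lexicographic optimum, since $J_1(t^2,A)=\{1\}\not\subseteq\{2\}=J_1(t^3,A)$. Indeed, raising $a_{111}$ and $a_{211}$ slightly makes $t^3$ better than $t^2$ in the first criterion.
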